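\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{remark}{\par\medskip\noindent{\it Remark:~}}{\par\medskip}
\newcommand{\ETV}{\operatorname{ETV}}
\newcommand{\EKL}{\operatorname{EKL}}
\newcommand{\KL}{\operatorname{KL}}

\title{A direct proof that strongly inconsistent priors are not permissible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An improper prior is permissible when its formal posterior can be approached, on average over the data, by the posteriors of approximating proper priors. Druilhet and Saint Loubert Bi\'e proved that strong inconsistency makes this impossible, both in expected total variation (ETV) and in expected Kullback--Leibler divergence (EKL). They bound the first criterion and pass to the second by the inequalities of Pinsker and Jensen.

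We give a direct proof that uses neither inequality. Each criterion is the integral of a nonnegative function, and we multiply this function by the one that exhibits the inconsistency. The only tools are Tonelli's theorem and $\log y\le y-1$. A few more lines recover the known numerical bounds and sharpen those for EKL. In the Flatland paradox, the resulting bounds over all proper priors are optimal.
\end{abstract}

\section{Introduction}

Inference from an improper prior can contradict the sampling model even when every posterior is proper. \citet{stone1976} exhibited an event whose posterior probability is never below $3/4$ and whose sampling probability is never above $1/4$. A uniform gap of this kind is called \emph{strong inconsistency}. It is closely tied to incoherence and to the existence of a Dutch book \citep{heathsudderth1978,eatonfreedman2004}.

One safeguard is to ask that the formal posterior be close to the posterior of a proper prior, for data generated under that prior. \citet{stone1970} studied such a requirement in total variation. \citet{heathsudderth1989} characterized coherent inferences by approximability in expected total variation, and \citet{wallstrom2007} records as known that limits in Stone's sense avoid strong inconsistency. \citet{bbs2009} used the Kullback--Leibler divergence instead to define \emph{permissible} priors, and their examples suggested that these priors also avoid strong inconsistency.

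\citet[Theorem~9]{drusai2026} proved that this is so: a strongly inconsistent prior is permissible for neither criterion. Their argument has two stages. A classical averaging argument first bounds the expected total variation (ETV) from below. The bound is then carried to the expected Kullback--Leibler divergence (EKL) by Pinsker's inequality for each observation, followed by Jensen's inequality over the observations. The proof is short once Pinsker's inequality is granted.

We keep the averaging argument and remove the second stage. After rescaling, strong inconsistency provides a function $g$ with values in $[0,1]$ whose sampling and posterior means are separated. Multiplying a nonnegative integrand by $g$ can only decrease it, and a linear lower bound on the integrand then leaves nothing but those two means. This step applies to EKL as directly as to ETV. It needs no comparison between the two criteria and no second-order estimate. The gain is in the KL part of the theorem, the TV part being essentially the classical one.

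The ingredients are standard. The linear lower bound is the tangent-line inequality behind variational formulas for the KL divergence \citep[see][]{nwj2010}. To recover the numerical constants, we use it to rederive a known bound of the KL divergence by a Bernoulli divergence \citep{garivier2019,gerchinovitz2020}. A Bernoulli divergence also appears, for one particular model, in \citet[Section~4.2.5]{drusai2026}.

Section~\ref{section.approx} recalls the two criteria. Section~\ref{section.main} gives the proof of the theorem and then the numerical bounds. Section~\ref{section.flatland}, on which these results do not depend, shows that the general bounds are sharp in Stone's example. The calculation for that example is in the Appendix.

\section{Proper approximations of an improper prior}
\label{section.approx}

Let $p(x\mid\theta)$ be a jointly measurable family of probability densities with respect to a $\sigma$-finite measure $dx$ on $\mathcal X$, indexed by $\theta\in\Theta$. Let $\pi$ be a $\sigma$-finite improper prior whose formal posterior $\pi(\theta\mid x)\propto p(x\mid\theta)\pi(\theta)$ is proper for every $x$. Throughout, $\pi_n$ is an arbitrary proper prior, with marginal density $p_n(x)$ and posterior $\pi_n(\theta\mid x)$. Densities on $\Theta$ refer to a $\sigma$-finite measure $d\theta$ dominating both priors, such as $\pi+\pi_n$. We write $\iint$ for the integral with respect to $d\theta\,dx$.

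For probability densities $\mu_1,\mu_2$ on $\Theta$, the total variation distance and the KL divergence are
\[
d_{\mathrm{TV}}(\mu_1,\mu_2)=\int(\mu_1-\mu_2)_+\,d\theta,
\qquad
\KL(\mu_1\|\mu_2)=\int\mu_1\log\frac{\mu_1}{\mu_2}\,d\theta,
\]
where $s\log(s/t)$ is $0$ if $s=0$ and $+\infty$ if $s>0=t$. The integrated criteria are
\begin{align*}
\ETV(\pi_n,\pi)&=\int d_{\mathrm{TV}}\big(\pi_n(\cdot\mid x),\pi(\cdot\mid x)\big)\,p_n(x)\,dx,\\
\EKL(\pi_n,\pi)&=\int \KL\big(\pi_n(\cdot\mid x)\,\|\,\pi(\cdot\mid x)\big)\,p_n(x)\,dx.
\end{align*}

In the terminology of \citet{drusai2026}, $(\pi_n)$ converges \emph{$mq$-vaguely} to $\pi$ if $c_n\pi_n(\theta)\uparrow\pi(\theta)$ almost everywhere for some constants $c_n>0$. The prior $\pi$ is \emph{TV-permissible} if $\ETV(\pi_n,\pi)\to0$ along some such sequence, and \emph{KL-permissible} if $\EKL(\pi_n,\pi)\to0$ along some such sequence. The compact truncations of \citet{bbs2009} are particular sequences of this kind.

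\section{Strong inconsistency and permissibility}
\label{section.main}

\subsection{Strong inconsistency}

For a measurable function $h:\Theta\times\mathcal X\to[-1,1]$, put
\[
\alpha_h=\sup_{\theta}\int h(\theta,x)\,p(x\mid\theta)\,dx,
\qquad
\beta_h=\inf_{x}\int h(\theta,x)\,\pi(\theta\mid x)\,d\theta,
\qquad
\delta_h=\beta_h-\alpha_h.
\]
The prior $\pi$ is \emph{strongly inconsistent} if $\delta_h>0$ for some $h$, and the \emph{extent of inconsistency} is $\delta^*=\sup_h\delta_h$. Inconsistency exhibited by an event $A$ is the case $h=2\,\mathbf 1_A-1$.

\subsection{Strongly inconsistent priors are not permissible}

\begin{thm}[\citealp{drusai2026}]
\label{thm.main}
If $\pi$ is strongly inconsistent, then $\ETV(\pi_n,\pi)$ and $\EKL(\pi_n,\pi)$ are bounded away from zero, uniformly over all proper priors $\pi_n$. In particular, $\pi$ is neither TV-permissible nor KL-permissible.
\end{thm}

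\begin{proof}
Take $h$ with $\delta_h>0$ and put
\begin{equation}
\label{eq.gab}
g=\frac{1-h}{2},\qquad a=\frac{1-\alpha_h}{2},\qquad b=\frac{1-\beta_h}{2},
\end{equation}
so that $0\le g\le1$ and $a>b$. Consider the two joint probability densities
\[
u=\pi_n(\theta)\,p(x\mid\theta)=p_n(x)\,\pi_n(\theta\mid x),
\qquad
v=p_n(x)\,\pi(\theta\mid x).
\]
Integrating $gu$ first in $x$, and $gv$ first in $\theta$, gives
\begin{equation}
\label{eq.means}
\iint gu\ge a,\qquad \iint gv\le b.
\end{equation}
Hence
\begin{equation}
\label{eq.TV}
\ETV(\pi_n,\pi)=\iint(u-v)_+\;\ge\;\iint g\,(u-v)\;\ge\;a-b>0.
\end{equation}
For $\lambda>0$, the inequality $\log y\le y-1$ at $y=\lambda v/u$ reads
\begin{equation}
\label{eq.tangent}
k:=u\log\frac uv-u+v\;\ge\;u\log\lambda-(\lambda-1)\,v,
\end{equation}
and this also holds when $uv=0$. The case $\lambda=1$ shows that $k\ge0$. Since $u$ and $v$ have the same integral in $\theta$, we get, for every $\lambda\ge1$,
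\begin{equation}
\label{eq.KL}
\EKL(\pi_n,\pi)=\iint k\;\ge\;\iint gk\;\ge\;a\log\lambda-(\lambda-1)\,b.
\end{equation}
The right-hand side does not depend on $\pi_n$. At $\lambda=1$ it vanishes and has derivative $a-b>0$, so it is positive for some $\lambda>1$.
\end{proof}

\subsection{Explicit lower bounds}

In \eqref{eq.KL} we discarded the term $\iint(1-g)k$. Keeping it gives the constant of \citet{drusai2026}, and slightly more. Write
\[
d(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.
\]

\begin{prop}
\label{prop.bounds}
Let $\delta_h>0$, and let $a$ and $b$ be as in \eqref{eq.gab}. For every proper prior $\pi_n$,
\begin{equation}
\label{eq.general}
\ETV(\pi_n,\pi)\ge\tfrac12\delta_h,
\qquad
\EKL(\pi_n,\pi)\ge d(a\|b)\ge\tfrac12\delta_h^2.
\end{equation}
If $\pi_n\propto\mathbf 1_K\,\pi$ with $0<\pi(K)<\infty$, then
\begin{equation}
\label{eq.truncated}
\EKL(\pi_n,\pi)\ge a\log\frac ab\ge-\log\big(1-\tfrac12\delta_h\big).
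\end{equation}
\end{prop}

\begin{proof}
Since $a-b=\delta_h/2$, the bound on ETV is \eqref{eq.TV}. For the other bounds we may assume $0<b<a<1$: indeed \eqref{eq.means} remains true when $a$ is slightly decreased and $b$ slightly increased, and one can then pass to the limit.

Multiply \eqref{eq.tangent} by $1-g$ and integrate, with $\lambda$ replaced by $\mu\in(0,1]$. By \eqref{eq.means},
\[
\iint(1-g)k\;\ge\;(1-a)\log\mu-(\mu-1)(1-b).
\]
Add the last inequality of \eqref{eq.KL}, and choose $\lambda=a/b$ and $\mu=(1-a)/(1-b)$. The linear terms cancel, and since $s(1-s)\le1/4$,
\[
\EKL(\pi_n,\pi)\ge d(a\|b)=\int_b^a\frac{a-s}{s(1-s)}\,ds\ge2(a-b)^2.
\]

For a truncation, $\pi_n(\theta\mid x)=\mathbf 1_K(\theta)\,\pi(\theta\mid x)/\pi(K\mid x)$ whenever $p_n(x)>0$. Thus $u=0$ or $u\ge v$, so $u\log(u/v)=k+u-v$ is itself nonnegative and may be multiplied by $g$. By \eqref{eq.TV} and \eqref{eq.KL} with $\lambda=a/b$,
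\[
\EKL(\pi_n,\pi)\ge\iint gk+\iint g\,(u-v)\ge a\log\frac ab .
\]
Finally, $a\log(b/a)\le\log(b+1-a)$ by concavity of the logarithm.
\end{proof}

Taking the supremum over $h$ gives $\ETV\ge\delta^*/2$ and $\EKL\ge\delta^{*2}/2$ for all proper priors, and $\EKL\ge-\log(1-\delta^*/2)$ for truncations. These are Proposition~10 and Corollary~11 of \citet{drusai2026}.

\begin{remark}
The step $d(a\|b)\ge2(a-b)^2$ is the two-point case of Pinsker's inequality. It serves only to compare $d(a\|b)$ with the earlier constant, and plays no part in Theorem~\ref{thm.main}.
\end{remark}

\section{Sharpness in the Flatland paradox}
\label{section.flatland}

In the model of \citet{stone1976}, $\theta$ and $x$ are reduced words in the free group on two generators, that is, vertices of the $4$-regular tree rooted at the empty word. Given $\theta$, the observation is uniform on the four neighbours of $\theta$. Under the flat prior $\pi$, the posterior given $x$ is uniform on the four neighbours of $x$.

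Let $\ell$ denote the length of a word, and take $h=1$ if $\ell(x)<\ell(\theta)$ and $h=-1$ otherwise. A nonempty word has one shorter and three longer neighbours, and the empty word has four longer ones. Hence $\delta_h=1$, $a=3/4$ and $b=1/4$, and \eqref{eq.general} gives
\begin{equation}
\label{eq.flatland}
\ETV(\pi_n,\pi)\ge\tfrac12,\qquad \EKL(\pi_n,\pi)\ge\tfrac12\log3\simeq0.549.
\end{equation}
We show in the Appendix that both bounds are reached in the limit by the priors
\begin{equation}
\label{eq.weights}
\pi_n(\theta)\propto w_n(\theta)=\min\big(1,3^{\,n-\ell(\theta)}\big)\,\mathbf 1_{\ell(\theta)\le2n},
\end{equation}
which converge $mq$-vaguely to $\pi$ because $w_n\uparrow1$. It follows that $\delta^*=1$. The earlier bound $\delta^{*2}/2$ is therefore $1/2$, whereas \eqref{eq.general} gives the exact infimum of EKL. Truncations cannot approach this infimum, since for them $\EKL\ge\frac34\log3$ by \eqref{eq.truncated}.

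\section{Appendix}

\subsection{Details of Section~\ref{section.flatland}}

Let $n\ge4$ and let $\pi_n$ be given by \eqref{eq.weights}. There are $4\cdot3^{j-1}$ words of length $j\ge1$. Each of the lengths $n,\dots,2n$ thus has total weight $M=4\cdot3^{n-1}$, and the shorter words together have weight $2\cdot3^{n-1}-1<M$. Consequently, the set $G_n=\{\theta:\ n+2\le\ell(\theta)\le2n-2\}$ satisfies $\pi_n(G_n^c)\le5/(n+1)$.

The criteria ETV and EKL are the means, under $u$, of $(1-r)_+$ and $-\log r$, where
\[
r=\frac vu=\frac1{4\,w_n(\theta)}\sum_{\theta'\text{ neighbour of }x}w_n(\theta').
\]
Wherever $u>0$, the sum contains $w_n(\theta)$ and each of its four terms is at most $9\,w_n(\theta)$. So $1/4\le r\le9$, and the contribution of $G_n^c$ to either mean tends to zero.

If $\theta\in G_n$, then $n+1\le\ell(x)\le2n-1$, and the sum equals $3\,w_n(x)+3\cdot w_n(x)/3=4\,w_n(x)$. Given such a $\theta$, the ratio $r=w_n(x)/w_n(\theta)$ is $1/3$ with probability $3/4$ and $3$ with probability $1/4$. Therefore
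\[
\ETV(\pi_n,\pi)\longrightarrow\frac34\cdot\frac23=\frac12,
\qquad
\EKL(\pi_n,\pi)\longrightarrow\frac34\log3-\frac14\log3=\frac12\log3,
\]
which are the bounds in \eqref{eq.flatland}.

\end{document}
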